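# Sharp Restricted Isometry Conditions for Total Variation and an Order-Optimal Convex Regularizer for Piecewise Constant Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which restricted isometry conditions allow a convex program to reconstruct every signal with at most $q$ jumps. Our condition of order $k$ asks that the measurement matrix nearly preserve the norm of signals with at most $k$ jumps, and amplify signals with $j>k$ jumps by at most about $\sqrt{j/k}$. We work on a grid with $n=s^d$ points, where $s$ is a power of two, and ignore constants depending on $d$. For $2d\le q\le n/2$, we prove that Total Variation (TV) needs order exactly $\min\{sq,\sqrt{nq}\}$ in the worst case over such matrices. A total variation of fractional order one half needs only order $q\log(2\ell)$, where $\ell=\min\{n/q,q^{1/(d-1)}\}$. For $q\ge2$ and $\ell$ above a constant, no convex regularizer improves on this by more than a constant factor. For every connected graph we construct a weighted nonlocal TV for which order $q\log n$ suffices. When the isometry constant is small, a continuation scheme converges at a fixed linear rate down to the noise level.

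## 1. Introduction

A central task in Compressed Sensing (CS) is to reconstruct a piecewise constant signal $\tilde x\in\mathbb R^n$ from measurements
$$b=A\tilde x+e,\qquad A\in\mathbb R^{m\times n},\quad \|e\|_2\le\epsilon .$$
The entries of $\tilde x$ are indexed by the vertices of a connected graph $G=(V,E)$, usually a pixel grid. Let $\nabla x=(x_u-x_v)_{uv\in E}$. An edge with $x_u\ne x_v$ is a *jump* of $x$, and $\|\nabla x\|_0$ counts the jumps. The signal model is
$$\Sigma_q:=\{x\in\mathbb R^n : \|\nabla x\|_0\le q\}.$$
Reconstruction is usually performed by solving
$$\text{minimize } F(x)\quad\text{subject to: } \|Ax-b\|_2\le\epsilon, \tag{1.1}$$
where $F$ is a convex function fixed independently of $A$. The standard choices are the anisotropic TV, $\|\nabla x\|_1$, and the isotropic TV (iTV).

For sparse vectors, $\ell_1$ minimization succeeds once $A$ is nearly isometric on a slightly larger set of sparse vectors. We ask whether TV has the corresponding property for $\Sigma_q$ and, if it does not, which convex function comes closest.

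### 1.1. Brief Description of Existing Guarantees

For a tight frame $W$, Candès, Eldar, Needell and Randall [5] proved that $\ell_1$-analysis succeeds under a Restricted Isometry Property (RIP) adapted to $W$. Dassios, Fountoulakis and Gondzio [7] call this property W-RIP and use it to analyze the preconditioner of a second-order method. They point out that no corresponding reconstruction condition is available for iTV, and they adopt $\delta_{2q}<1/2$ by analogy. That gap is our starting point.

Known guarantees for TV use other hypotheses. Needell and Ward [13, 14] require the RIP in the Haar basis. For images, their theorem that uses this hypothesis alone asks for order $q\log^3n$. Fourier measurements are treated in [1, 12, 16]. Cai and Xu [4] showed that TV needs about $\sqrt{nq}$ Gaussian measurements in one dimension, and only $q$ times a power of $\log n$ in higher dimensions.

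The RIP on the model $\Sigma_k$ itself has been used for nonconvex methods. These include the greedy algorithms of [11], which need approximate projections onto the model, and the graph-cut algorithm of Xu and Fan [21]. Minimizing the number of jumps requires only order $2q$. The idea of ranking all convex regularizers by the RIP they require is due to Traonmilin, Gribonval and Vaiter [19], who treat sparse and low-rank models.

### 1.2. Conditions on the Measurement Matrix

We use the following variant of the cut-restricted isometry property of [21].

**Definition 1.1.** *A matrix $A$ has the $\nabla$-RIP of order $k>0$ with constant $\delta\in(0,1)$ if*
$$\|Az\|_2\ge(1-\delta)\|z\|_2\qquad\forall z\in\Sigma_k, \tag{1.2}$$
$$\|Az\|_2\le(1+\delta)\max\{1,\|\nabla z\|_0/k\}^{1/2}\,\|z\|_2\qquad\forall z\in\mathbb R^n. \tag{1.3}$$

Order $k$ implies every smaller order. Outside $\Sigma_k$, inequality (1.3) is a mild growth condition.

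- It is automatic if $\|A\|_2\le1+\delta$, as for the nearly orthonormal rows assumed in [7].
- On a grid of side $s$ it follows from the two-sided RIP on $\Sigma_{7k}$, provided $k\ge s^{d-1}$ (Lemma 2.1).
- By the usual union bound over subspaces, a normalized Gaussian matrix has the $\nabla$-RIP with high probability once $m$ is of order $\delta^{-2}k\log(2|E|/k)$, for $1\le k\le|E|$.

### 1.3. Contribution

Consider the grid with $n=s^d$ points, where $s$ is a power of two. For $1\le q\le n$ put
$$\ell:=\min\{n/q,\;q^{1/(d-1)}\},\qquad\text{with }\ell:=n/q\text{ if }d=1. \tag{1.4}$$
The paper has three main results.

First, we determine the best order available to any convex regularizer. A total variation of fractional order one half gives stable and robust recovery under the $\nabla$-RIP of order $Cq\log(2\ell)$ with $\delta\le1/2$ (Theorem 3.3). For $q\ge2$ and $\ell\ge C$, every convex function fails for some matrix with the $\nabla$-RIP of order $c\delta q\log\ell$ (Theorem 4.1). Convexity therefore costs exactly one logarithm.

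Second, we show that TV is polynomially worse. For $2d\le q\le n/2$ its sharp order is $\min\{sq,\sqrt{nq}\}$ (Theorem 5.1). For images with $q\approx\sqrt n$ jumps this is $n^{3/4}$, against the optimal $\sqrt n\log n$. We also show that the W-RIP with $\delta_{2q}<1/2$ does not ensure that iTV recovers even one bright pixel (Proposition 5.2). These are worst-case statements over matrices, so they do not conflict with the success of TV for Gaussian measurements of images.

Third, we treat all connected graphs. We construct a weighted nonlocal TV, independent of $q$, for which order $Cq\log n$ suffices (Theorem 6.2). The path shows that this bound cannot be improved in general.

For $d=1$, the order $q\log(2\ell)$ is also reached by ordinary $\ell_1$ minimization of Haar coefficients. For $d\ge2$, and for arbitrary graphs, we know of no earlier convex program that works under the $\nabla$-RIP of order $q\operatorname{polylog}n$.

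### 1.4. Format of the Paper and Notation

Section 2 gives a general recovery criterion. Section 3 applies it to half-order TV, and Section 4 proves optimality. Section 5 treats TV, Section 6 general graphs, and Section 7 continuation. Section 8 concludes.

In Lemma 2.1 and Sections 3–5, $V=\{0,\dots,s-1\}^d$ with $s\ge2$ a power of two. Edges join $p$ and $p+\mathbf e_i$, and differences that leave the grid are omitted. The symbol $\mathrm{TV}(x)$ denotes either $\|\nabla x\|_1$ or
$$\sum_p\Big(\sum_{i=1}^d(x_{p+\mathbf e_i}-x_p)^2\Big)^{1/2}.$$
In both cases $d^{-1/2}\|\nabla x\|_1\le\mathrm{TV}(x)\le\|\nabla x\|_1$.

The positive constants $C$ and $c$ may change from line to line. They depend only on $d$, and in Section 6 they are absolute. For $Q\subset V$, we write $\partial Q$ for the set of edges leaving $Q$ and $1_Q$ for its indicator.

## 2. Recovery by Weighted Differences

### 2.1. Consequences of the Isometry Condition

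We begin by relating Definition 1.1 to the two-sided RIP.

**Lemma 2.1.** *On the grid, let $k\ge s^{d-1}$. If $(1-\delta)\|z\|_2\le\|Az\|_2\le(1+\delta)\|z\|_2$ on $\Sigma_{7k}$, then $A$ has the $\nabla$-RIP of order $k$ with constant $\delta$.*

*Proof.* Let $z$ have $j>k$ jumps. Assign each jump to its lexicographically first endpoint. A pixel receives at most $d\le k$ jumps. Scan the pixels in this order and close a block as soon as it has received $k$ jumps. Add any leftover pixels to the last block.

There are at most $j/k$ blocks, each with at most $3k$ jumps. A block $Q$ is a lexicographic interval, so $|\partial Q|\le2(1+s+\dots+s^{d-1})\le4k$. Hence $z1_Q\in\Sigma_{7k}$, and
$$\|Az\|_2\le(1+\delta)\sum_Q\|z1_Q\|_2\le(1+\delta)\sqrt{j/k}\,\|z\|_2. \qquad\square$$

A *decomposition* of $h$ is a finite sum $h=\sum_jz_j$ together with numbers $k_j\ge\|\nabla z_j\|_0$. Its *cost* is $\sum_j\sqrt{k_j}\,\|z_j\|_2$. The next lemma uses Maurey's sampling argument, in the way it is used for ordinary sparsity in [15].

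**Lemma 2.2.** *Let $A$ satisfy (1.3), and let $h$ have a decomposition of cost at most $B$. Then there is a linear combination $z$ of some of the $z_j$, whose numbers $k_j$ sum to at most $k$, such that*
$$\|h-z\|_2\le5B/\sqrt k,\qquad\|A(h-z)\|_2\le10B/\sqrt k .$$
*In particular $z\in\Sigma_k$. If (1.2) also holds, then*
$$\|Ah\|_2\ge(1-\delta)\|h\|_2-15B/\sqrt k. \tag{2.1}$$

*Proof.* Discard zero terms. If $B=0$, take $z=h$. Otherwise let $g$ be the sum of the terms with $k_j>k$. Then $\|g\|_2\le B/\sqrt k$, and $\|Ag\|_2\le2B/\sqrt k$ by (1.3).

Each remaining term satisfies $\|Az_j\|_2\le2\|z_j\|_2$. Select these terms independently with probabilities
$$p_j:=\min\Big\{1,\frac{k\|z_j\|_2}{4B\sqrt{k_j}}\Big\},$$
where $p_j=1$ if $k_j=0$. Let $z$ be the sum of the selected $z_j/p_j$. Then $\mathbb Ez=h-g$, and the selected $k_j$ have expected sum at most $k/4$. By independence,
$$\mathbb E\|h-g-z\|_2^2\le\sum_{p_j<1}\frac{\|z_j\|_2^2}{p_j}\le\frac{4B^2}k,\qquad \mathbb E\|A(h-g-z)\|_2^2\le\frac{16B^2}k .$$
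By Markov's inequality, there is an outcome in which none of the three quantities exceeds four times its bound. Adding back $g$ gives the two estimates. Applying (1.2) to $z$ gives (2.1). $\square$

### 2.2. Admissible Regularizers

For symmetric weights $w_{uv}\ge0$ on pairs of vertices, define
$$F_w(x):=\sum_{\{u,v\}}w_{uv}|x_u-x_v|,\qquad\omega_u(x):=\sum_{v:\,x_v\ne x_u}w_{uv}.$$
Thus $F_w$ is an $\ell_1$-analysis regularizer with a redundant dictionary of differences.

**Definition 2.3.** *The function $F_w$ is $\Lambda$-admissible for $\Sigma_q$ if*

1. *every $h$ has a decomposition of cost at most $F_w(h)$;*
2. *$\|\omega(x)\|_2\le\Lambda$ for all $x\in\Sigma_q$.*

Let $x\in\Sigma_q$. The pairs with $x_u\neq x_v$ contribute at most $\sum_u\omega_u(x)|h_u|\le\Lambda\|h\|_2$ to $F_w(h)$. Applying the triangle inequality on these pairs, we obtain
$$F_w(x)\le\Lambda\|x\|_2,\qquad F_w(x+h)\ge F_w(x)+F_w(h)-2\Lambda\|h\|_2. \tag{2.2}$$

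**Theorem 2.4.** *Let $F=F_w$ be $\Lambda$-admissible for $\Sigma_q$. Let $A$ have the $\nabla$-RIP of order $k\ge(120\Lambda)^2$ with $\delta\le1/2$. Then, for every $\tilde x\in\mathbb R^n$, each solution $\hat x$ of (1.1) satisfies*
$$\|\hat x-\tilde x\|_2\le8\epsilon+\frac{120}{\sqrt k}\inf_{x\in\Sigma_q}F(\tilde x-x).$$

*Proof.* Let $h=\hat x-\tilde x$, $x\in\Sigma_q$ and $\sigma=F(\tilde x-x)$. Optimality gives $F(x+h)\le F(x)+2\sigma$. By (2.2), $F(h)\le2\Lambda\|h\|_2+2\sigma$. Since $\|Ah\|_2\le2\epsilon$, inequality (2.1) yields
$$\tfrac12\|h\|_2\le2\epsilon+\tfrac14\|h\|_2+30\sigma/\sqrt k. \qquad\square$$

## 3. Regularization by Half-Order Total Variation

The indicator of a cube of side $r$ has about $r^{d-1}$ jumps and norm $r^{d/2}$. Its cost is therefore about $r^{d-1/2}$, whereas TV charges only $r^{d-1}$. This suggests the function
$$\mathrm{TV}_{1/2}(x):=\sum_{r=1,2,4,\dots,s/2}\frac1{\sqrt r}\sum_{i=1}^d\sum_p|x_{p+r\mathbf e_i}-x_p|. \tag{3.1}$$
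It has at most $n\log_2n$ terms and no tuning parameter. It is a nonlocal TV in the spirit of [10], and a dyadic analogue of the $W^{1/2,1}$ seminorm associated with fractional perimeters [3]. We call $\{p,p+r\mathbf e_i\}$ a *pair of lag $r$*.

### 3.1. Recovery Guarantee

The following two lemmas verify Definition 2.3 for a constant multiple of (3.1).

**Lemma 3.1.** *The Haar expansion of $h$ is a decomposition of cost at most $C\,\mathrm{TV}_{1/2}(h)$.*

*Proof.* The constant term has cost zero. A dyadic cube $Q$ of side $2r$ carries $2^d-1$ orthonormal Haar functions $\psi$. They take the values $\pm(2r)^{-d/2}$ on $Q$ and are constant on its children. Hence we may take $k_\psi:=3d(2r)^{d-1}$.

For each $\psi$ there is a direction $i$ such that $\psi(p+r\mathbf e_i)=-\psi(p)$ whenever both points lie in $Q$. Thus
$$|\langle h,\psi\rangle|\le(2r)^{-d/2}D(Q),$$
where $D(Q)$ is the sum of the absolute differences of $h$ over the pairs of lag $r$ inside $Q$. The term of $\psi$ therefore costs at most $Cr^{-1/2}D(Q)$. Sum over $\psi$, $Q$ and $r$. $\square$

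**Lemma 3.2.** *For the weights in (3.1), $1\le q\le n$ and $x\in\Sigma_q$, we have $\|\omega(x)\|_2^2\le Cq\log(2\ell)$.*

*Proof.* Let $S_r$ be the set of pixels that belong to a pair of lag $r$ with unequal values. The segment joining such a pair contains a jump, and each edge lies in at most $r$ of these segments. Hence $|S_r|\le2qr$. Trivially $|S_r|\le n$.

For $d\ge2$ we also use the grid isoperimetric inequality [2]: $|\partial U|\ge|U|^{(d-1)/d}$ whenever $|U|\le n/2$. Apply it to the sets where $x$ is above and below a median. It shows that $x$ differs from this median on at most $2q^{d/(d-1)}$ pixels. Hence $|S_r|\le Cq^{d/(d-1)}$. In all dimensions, therefore,
$$|S_r|\le Cq\min\{r,\ell\}.$$
We have $\omega_p(x)\le2d\sum_{r:\,p\in S_r}r^{-1/2}$. Since $r$ is dyadic, this sum is at most four times its largest term. Consequently
$$\|\omega(x)\|_2^2\le C\sum_r\frac{|S_r|}r\le Cq\sum_r\min\{1,\ell/r\}\le Cq\log(2\ell). \qquad\square$$

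**Theorem 3.3.** *Let $1\le q\le n$. Let $A$ have the $\nabla$-RIP of order $k\ge Cq\log(2\ell)$ with $\delta\le1/2$. Then, for every $\tilde x$, each solution of (1.1) with $F=\mathrm{TV}_{1/2}$ satisfies*
$$\|\hat x-\tilde x\|_2\le8\epsilon+\frac C{\sqrt k}\inf_{x\in\Sigma_q}\mathrm{TV}_{1/2}(\tilde x-x). \tag{3.2}$$
*In particular, every $\tilde x\in\Sigma_q$ is recovered exactly when $\epsilon=0$.*

*Proof.* By Lemmas 3.1 and 3.2, a constant multiple of $\mathrm{TV}_{1/2}$ is $\Lambda$-admissible with $\Lambda^2=Cq\log(2\ell)$. Apply Theorem 2.4. $\square$

**Remark 3.4.** The proof uses (1.3) only for single elements of the Haar basis. It uses (1.2) only for combinations of the constant and Haar functions with $\sum k_\psi\le k$. Hence (3.2) also holds under the ordinary RIP in the Haar basis, of order $k+1$ and constant $1/2$.

### 3.2. Fourier Sampling with Polar Density

For images, the Haar RIP is obtained in [12] by sampling frequencies $\xi$ with density of order $|\xi|^{-2}$. Half-order TV permits the density $|\xi|^{-1}$, which is that of a polar grid in the plane.

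Let $\mathcal F$ be the unitary discrete Fourier transform. Let $\pi$ be the probability on $\{-s/2+1,\dots,s/2\}^d$ proportional to $1/\max\{1,\|\xi\|_\infty\}$. Draw $\xi_1,\dots,\xi_m$ independently from $\pi$ and put
$$(Ax)_j:=(m\pi(\xi_j))^{-1/2}(\mathcal Fx)(\xi_j).$$
Complex measurements are read as pairs of real ones, and the noise bound refers to this normalization.

**Corollary 3.5.** *Let $d\ge2$, $s^{d-1}\le q\le n$ and $m\ge Cq\log^5n$. With probability at least $1-1/n$, estimate (3.2) holds for all $\tilde x$, with $k$ a constant multiple of $q\log(2\ell)$.*

*Proof.* We use the weighted RIP theorem of Rauhut and Ward [18]. Suppose $n$ functions are orthonormal for a probability measure and have squared sup norms at most $\nu_j$. Let $t\ge2$, and draw $m\ge Ct\log^3t\,\log n$ independent samples. Then, with probability at least $1-1/n$, the normalized sampling matrix preserves squared norms within a factor $1\pm1/2$ on all coefficient vectors whose support satisfies $\sum\nu_j\le t$.

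Since $d\ge2$, we have $\pi(\xi)\ge cs/(n\max\{1,\|\xi\|_\infty\})$. Let $\psi$ be a Haar function on a cube of side $2r$. The triangle inequality and, for $\xi\neq0$, summation by parts give
$$|\mathcal F\psi(\xi)|\le\frac{Cr^{d/2}}{\sqrt n},\qquad|\mathcal F\psi(\xi)|\le\frac{Cr^{d/2-1}s}{\sqrt n\,\|\xi\|_\infty}.$$
Multiply these bounds, or square the first if $\xi=0$. This gives $|\mathcal F\psi|^2/\pi\le Ck_\psi$. For the normalized constant function the bound is $Cs^{d-1}$.

The functions $\mathcal F\psi/\sqrt\pi$ are orthonormal for $\pi$. Since $q\ge s^{d-1}$, we may assume that $k\geq s^{d-1}$ and $k\ge k_\psi$ for all $\psi$. The cited theorem with $t=Ck$ now supplies every inequality listed in Remark 3.4. $\square$

## 4. Optimality Among Convex Regularizers

We now show that the logarithm in Theorem 3.3 cannot be removed by changing the regularizer. As in [8, 19], we use matrices with a one-dimensional kernel. For $h\neq0$, let the rows of $A_h\in\mathbb R^{(n-1)\times n}$ be an orthonormal basis of $h^\perp$. Then (1.3) holds, and
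$$\|A_hz\|_2^2=\|z\|_2^2-\langle h,z\rangle^2/\|h\|_2^2. \tag{4.1}$$
The kernel vector will be the difference between a signal and an average of its translates. We choose the average so that this difference has comparable energy at every dyadic scale.

**Theorem 4.1.** *Let $2\le q\le n$ and $\ell\ge C$. Let $F:\mathbb R^n\to\mathbb R$ be convex and $\delta\in(0,1)$. There exist a matrix $A$ with orthonormal rows and a signal $\tilde x\in\Sigma_q$ such that*

1. *$A$ has the $\nabla$-RIP of order $c\delta q\log\ell$ with constant $\delta$;*
2. *$\tilde x$ is not the unique solution of (1.1) with $\epsilon=0$.*

*Proof.* We choose powers of two $r$, $M$ and $a$ with $4r\le M\le s$ and $a\le s$. For $t\in\mathbb Z_M$, let $x^t$ be the indicator of the pixels satisfying
$$(p_1-t)\bmod M\in[0,2r),\qquad p_2,\dots,p_d<a .$$
Put $\nu:=a^{d-1}s/M$. The parameters are as follows.

- If $q\ge2s^{d-1}$, take $a=s$, $M\in[2n/q,4n/q)$ and $r=M/4$. Then $x^t$ has at most $2n/M\le q$ jumps. This case includes $d=1$.
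- Otherwise take $M=s$, and let $a=r$ be the largest power of two not exceeding $q^{1/(d-1)}/(8d)$. Then $x^t$ has at most $2dr^{d-1}\le q$ jumps.

In both cases $\nu\ge cq$ and $r\ge c\ell$. For $\ell\ge C$ it follows that $\log r\ge\frac12\log\ell$.

Choose $t$ to maximize $F(x^t)$ and put $\tilde x:=x^t$. Let $\theta_1,\dots,\theta_r$ be the probabilities defined by $\sum_{j\ge i}\theta_j=i^{-1/2}$ for $1\le i\le r$. Set
$$y:=\sum_{j=1}^r\theta_jx^{t+j},\qquad h:=\tilde x-y,\qquad A:=A_h .$$
Convexity gives $F(y)\le F(\tilde x)$, and $Ay=A\tilde x$. The formula for $h$ below shows that $y\ne\tilde x$, which proves the second claim.

Consider a line in the first coordinate direction with $p_2,\dots,p_d<a$. For $1\le i\le r$, the vector $h$ equals $i^{-1/2}$ at $p_1\equiv t+i-1$ and $-i^{-1/2}$ at $p_1\equiv t+2r+i-1$, modulo $M$. All other entries of $h$ vanish. Therefore
$$\|h\|_2^2=2\nu\sum_{i=1}^r\frac1i\ge2\nu\log r .$$
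The sum of $h$ over a full period is zero. Within one period, each value $\pm i^{-1/2}$ occurs at most once. Thus every interval $I$ of a line in the first direction satisfies
$$\Big|\sum_{p\in I}h_p\Big|\le\sum_{i\le|I|}i^{-1/2}\le2\sqrt{|I|}.$$

Now let $z\in\Sigma_k$. Lines on which $z$ is constant contribute nothing to $\langle h,z\rangle$. The other lines split into at most $2k$ intervals $I$ in total, on each of which $z$ has a constant value $z_I$. Hence
$$|\langle h,z\rangle|\le2\sum_I|z_I|\sqrt{|I|}\le2\sqrt{2k}\,\|z\|_2 .$$
By (4.1), inequality (1.2) holds for $k=\frac14\delta\nu\log r\ge c\delta q\log\ell$. $\square$

## 5. The Order Required by Total Variation

### 5.1. The Sharp Order

The following theorem applies to both anisotropic and isotropic TV. Put
$$k_{\mathrm{TV}}:=\min\{sq,\sqrt{nq}\}.$$
For $d\le2$ this equals $\sqrt{nq}$.

**Theorem 5.1.** *Let $2d\le q\le n/2$ and $F=\mathrm{TV}$.*

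1. *If $A$ has the $\nabla$-RIP of order $k\ge Ck_{\mathrm{TV}}$ with $\delta\le1/2$, then $\|\hat x-\tilde x\|_2\le8\epsilon$ for every $\tilde x\in\Sigma_q$ and every solution $\hat x$ of (1.1).*
2. *For every $\delta\in(0,1)$ there exist a matrix with the $\nabla$-RIP of order $c\delta^2k_{\mathrm{TV}}$ and constant $\delta$, and a signal $\tilde x\in\Sigma_q$ which is not a solution of (1.1) with $\epsilon=0$.*

*Proof of part 1.* Let $h=\hat x-\tilde x$. If $\nabla h=0$, the claim follows from (1.2), so assume otherwise. At most $q$ terms of $\mathrm{TV}(\tilde x)$ are nonzero. Optimality therefore gives $\mathrm{TV}(h)\le2\sqrt q\,\|\nabla h\|_2$, and hence
$$\|\nabla h\|_1\le4d\sqrt q\,\|h\|_2. \tag{5.1}$$
Each edge lies in at most $r$ segments of lag $r$, so $\mathrm{TV}_{1/2}(h)\le C\sqrt s\,\|\nabla h\|_1$. Lemma 3.1 and (2.1) give
$$\|Ah\|_2\ge\tfrac12\|h\|_2-C\sqrt{s/k}\,\|\nabla h\|_1. \tag{5.2}$$

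For a second estimate we quantize $h$. If $\theta$ is uniform on $[0,1)$, then $t\lfloor h/t+\theta\rfloor$ has at most $\|\nabla h\|_1/t$ jumps in expectation. Take $t_j=2^{-j}\|\nabla h\|_1/k$ for $j\ge0$. We obtain $h_j\in\Sigma_{2^jk}$ with $\|h-h_j\|_2\le t_j\sqrt n$. By (1.3),
$$\|A(h-h_0)\|_2\le\sum_{j\ge0}\|A(h_{j+1}-h_j)\|_2\le C\sum_{j\ge0}2^{j/2}t_j\sqrt n\le Ct_0\sqrt n .$$
Applying (1.2) to $h_0$, we get
$$\|Ah\|_2\ge\tfrac12\|h\|_2-C(\sqrt n/k)\|\nabla h\|_1. \tag{5.3}$$
For $k\ge Ck_{\mathrm{TV}}$, inequality (5.1) and one of (5.2), (5.3) yield $\frac14\|h\|_2\le\|Ah\|_2\le2\epsilon$.

*Proof of part 2.* Let $r$ be the largest power of two not exceeding $\min\{s/2,\sqrt{n/q}\}$. Define the stripes $\varphi_p:=(-1)^{\lfloor p_1/r\rfloor}$, so that $\mathrm{TV}(\varphi)<2n/r$.

Match each pixel $p$ with $\varphi_p=1$ to $p+r\mathbf e_1$. A signal $z$ takes unequal values on at most $r\|\nabla z\|_0$ of these disjoint pairs. Hence
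$$|\langle\varphi,z\rangle|\le(2r\|\nabla z\|_0)^{1/2}\|z\|_2. \tag{5.4}$$

Let $j:=\lfloor q/(2d)\rfloor$, so that $1\le j\le n/4$. Choose $j$ pairwise nonadjacent pixels in $\{\varphi=-1\}$, which is possible within one parity class. Let $\tilde x$ be their indicator. Then $\tilde x\in\Sigma_q$ and $\mathrm{TV}(\tilde x)\ge j$. Put
$$y:=\frac{jr}{2n}\varphi,\qquad h:=y-\tilde x,\qquad Az:=z-\frac{\langle\varphi,z\rangle}{\langle\varphi,h\rangle}\,h .$$
We have $\langle\varphi,h\rangle\ge jr/2$ and $\|h\|_2\le2\sqrt j$. Moreover $Ay=A\tilde x$ and $\mathrm{TV}(y)<j$, so $\tilde x$ is not a solution.

By (5.4),
$$\|Az-z\|_2\le\Big(\frac{32\|\nabla z\|_0}{jr}\Big)^{1/2}\|z\|_2 .$$
Thus $A$ has the $\nabla$-RIP of order $\delta^2jr/32\ge c\delta^2k_{\mathrm{TV}}$. It has rank $n-1$, so in an orthonormal basis of its range it has $n-1$ rows. $\square$

### 5.2. The W-RIP for Isotropic Total Variation

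In [7], iTV is written as $\|W^*x\|_1$, where each column of the complex matrix $W$ has at most three nonzero entries. The W-RIP constant $\delta_t$ bounds the relative change of $\|Wz\|_2^2$ under $A$ for $t$-sparse $z$. That paper uses $\delta_{2q}<1/2$ for its spectral analysis. The next result shows that this is not also a reconstruction condition.

**Proposition 5.2.** *Let $d=2$ and $s\ge32$. There is a matrix with orthonormal rows and $\delta_t<1/2$ for all $t\le n/108$, for which iTV minimization fails to recover a single bright pixel from exact data.*

*Proof.* Take the stripes $\varphi$ above with $r=s/2$. Let $\tilde x$ be the indicator of an interior pixel where $\varphi=-1$. Then $W^*\tilde x$ has three nonzero entries. Put $y=\frac3{2s}\varphi$, $h=y-\tilde x$ and $A=A_h$. We have $Ay=A\tilde x$ and
$$\mathrm{TV}(y)=3<2+\sqrt2=\mathrm{TV}(\tilde x).$$
Also $\|h\|_2^2\ge13/4$. If $v$ has at most $n/36$ nonzero entries, then $|\langle h,v\rangle|\le\frac54\|v\|_2$. By (4.1), $A$ changes $\|v\|_2^2$ by a fraction of at most $25/52$. Apply this to the real and imaginary parts of $Wz$. $\square$

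## 6. General Graphs

A general graph has no translations or dyadic cubes. We replace them by hierarchical partitions, and we average several hierarchies as Räcke did for oblivious routing [17]. The new point is that we must control the quadratic quantity $\|\omega(x)\|_2^2$ without losing a second logarithm.

We use the following theorem of Fakcharoenphol, Rao and Talwar [9], in its derandomized form. Let $\rho$ be a metric on $V$ whose nonzero distances exceed one. In polynomial time one can compute nested partitions $\mathcal P_0,\dots,\mathcal P_L$, from the singletons to $\{V\}$, such that each set in $\mathcal P_i$ has diameter at most $2^{i+1}$ and
$$\sum_{i<L}2^i\sum_{Q\in\mathcal P_i}|\partial Q|\le C\log n\sum_{uv\in E}\rho(u,v). \tag{6.1}$$

The next lemma converts one hierarchy into a regularizer.

**Lemma 6.1.** *Given edge lengths $\gamma_f>1$, one can compute weights $w$ satisfying part 1 of Definition 2.3, and loads $\lambda_f\ge0$, such that*
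$$\|\omega(x)\|_2^2\le\sum_{f\text{ a jump of }x}\lambda_f\quad\forall x,\qquad\sum_{f\in E}\gamma_f\lambda_f\le C\log n\sum_{f\in E}\gamma_f .$$

*Proof.* Apply (6.1) to the shortest-path metric $\rho$ of $\gamma$, and fix a shortest path for each pair of vertices. Let $Q_i(u)$ be the set of $\mathcal P_i$ containing $u$. Write $\mathbb E_{i,u}$ for the average over $v\in Q_{i+1}(u)$. Define
$$a_i(u):=\Big(\frac{|\partial Q_i(u)|}{|Q_i(u)|}\Big)^{1/2},\qquad F_w(h):=\sum_{i<L}\sum_ua_i(u)\,\mathbb E_{i,u}|h_u-h_v| .$$

Let $\bar h_Q$ be the mean of $h$ on $Q$, and let $Q^+$ be the parent of $Q$. Then
$$h=\bar h_V1_V+\sum_{i<L}\sum_{Q\in\mathcal P_i}(\bar h_Q-\bar h_{Q^+})1_Q .$$
The term of $Q$ costs $\sqrt{|\partial Q||Q|}\,|\bar h_Q-\bar h_{Q^+}|$. This is at most $\sum_{u\in Q}a_i(u)\mathbb E_{i,u}|h_u-h_v|$, so part 1 of Definition 2.3 holds.

Next, $\omega_u(x)=\sum_{i<L}X_i(u)$, where
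$$X_i(u):=\mathbb E_{i,u}\big[(a_i(u)+a_i(v))1_{x_u\ne x_v}\big]\le M_i(u):=a_i(u)+\mathbb E_{i,u}\,a_i(v).$$
Therefore $\omega_u(x)^2\le2\sum_{i\le j<L}X_i(u)M_j(u)$. If $x_u\ne x_v$, the fixed path from $u$ to $v$ contains a jump. The first inequality of the lemma thus holds with
$$\lambda_f:=2\sum_u\sum_{i\le j<L}M_j(u)\,\mathbb E_{i,u}\big[(a_i(u)+a_i(v))1_{f\in\operatorname{path}(u,v)}\big].$$

For $v\in Q_{i+1}(u)$ the path has length at most $2^{i+2}$. Hence
$$\sum_f\gamma_f\lambda_f\le8\sum_u\sum_{i\le j}2^iM_i(u)M_j(u)\le32\sum_i2^i\sum_uM_i(u)^2 .$$
In the last step we wrote $2^iM_iM_j=2^{-(j-i)/2}(2^{i/2}M_i)(2^{j/2}M_j)$ and applied the Cauchy–Schwarz inequality for each value of $j-i$.

Averaging over the sets of a partition does not increase the Euclidean norm, so
$$\sum_uM_i(u)^2\le4\sum_ua_i(u)^2=4\sum_{Q\in\mathcal P_i}|\partial Q|.$$
Now use (6.1) and $\rho(u,v)\le\gamma_{uv}$. $\square$

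**Theorem 6.2.** *For every connected graph with $n\ge2$ vertices one can compute, with polynomially many real operations, weights $w$ with the following property. For every $q\ge1$, the function $F_w$ is $\Lambda$-admissible for $\Sigma_q$ with $\Lambda^2=Cq\log n$. Consequently, the estimate of Theorem 2.4 holds under the $\nabla$-RIP of order $k\ge Cq\log n$ with $\delta\le1/2$.*

*Proof.* Given a probability vector $p$ on $E$, apply Lemma 6.1 with $\gamma_f=2+|E|p_f$. These lengths sum to $3|E|$, so $L=O(\log n)$. With $\Gamma=C\log n$, the resulting loads satisfy
$$\sum_fp_f\lambda_f\le\Gamma,\qquad0\le\lambda_f\le\Gamma|E| .$$
Repeat this for $T=\lceil|E|\log(2|E|)\rceil$ rounds. In round $t$, take $p_f$ proportional to
$$\exp\Big(\sum_{\tau<t}\frac{\lambda_f^\tau}{\Gamma|E|}\Big).$$
Since $\exp(y)\le1+2y$ on $[0,1]$, the sum of these exponentials grows by a factor of at most $1+2/|E|$ per round. It follows that, for every edge,
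$$\frac1T\sum_{\tau=1}^T\lambda_f^\tau\le\frac{\Gamma|E|\log|E|}T+2\Gamma\le3\Gamma .$$

Let $w$ be the average of the $T$ weight systems. For each $h$, some round has $F_{w^\tau}(h)\le F_w(h)$, so part 1 of Definition 2.3 holds. The vector $\omega(x)$ is linear in $w$. By convexity of the squared norm, $\|\omega(x)\|_2^2\le3\Gamma\|\nabla x\|_0$. $\square$

Apply Theorem 4.1 to a long path whose number of vertices is a power of two, with $2\le q\le\sqrt n$. It shows that the order $q\log n$ cannot be improved uniformly over graphs.

## 7. Continuation

Two devices in [7] are the replacement of $A^\intercal A$ by a multiple of the identity and the gradual reduction of the regularization parameter. For admissible regularizers, the same two devices give a global rate. The scheme is a proximal-gradient homotopy, like that of [20] for sparse vectors.

Starting from $x^0=0$, set $t_j:=\max\{2^{-j}\|b\|_2,12\epsilon\}$ and
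$$x^{j+1}:=\arg\min_x\ \frac{t_j}\Lambda F(x)+\frac12\big\|x-x^j-A^\intercal(b-Ax^j)\big\|_2^2. \tag{7.1}$$
Each step uses one product with $A$, one with $A^\intercal$, and one weighted graph TV denoising. The denoising does not involve $A$ and can be performed by parametric maximum flow [6].

**Theorem 7.1.** *Let $F$ be $\Lambda$-admissible for $\Sigma_q$, let $\tilde x\in\Sigma_q$, and put $\delta=1/1320$. If $A$ has the $\nabla$-RIP of order $k\ge(15\Lambda/\delta)^2$ with constant $\delta$, then*
$$\|x^j-\tilde x\|_2\le30\max\{2^{-j}\|b\|_2,\,12\epsilon\}\qquad\forall j\ge0 .$$

*Proof.* Put $N(u):=\|u\|_2+F(u)/\Lambda$. Lemma 2.2 with order $k/2$ splits each $u$ as $z+r$, where $z\in\Sigma_{k/2}$ and
$$\|z\|_2\le N(u),\qquad\|Az\|_2\le2N(u),\qquad\|r\|_2,\ \|Ar\|_2\le\delta N(u).$$
The span of two such vectors $z$ lies in $\Sigma_k$. On this span, the symmetric form defined by $I-A^\intercal A$ has norm at most $3\delta$. Expanding the remaining terms gives
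$$|\langle(I-A^\intercal A)u,v\rangle|\le11\delta N(u)N(v),\qquad\|Av\|_2\le3N(v). \tag{7.2}$$

We prove by induction that $N(x^j-\tilde x)\le30t_j$. By (2.2), $N(\tilde x)\le2\|\tilde x\|_2$. Then (7.2) gives $\|\tilde x\|_2\le2\|A\tilde x\|_2\le4t_0$. This settles $j=0$.

Assume the bound for $j$, and put $h=x^{j+1}-\tilde x$. The optimality condition of (7.1), together with (2.2) and (7.2), yields
$$\begin{aligned}\|h\|_2^2+\frac{t_j}\Lambda\big(F(h)-2\Lambda\|h\|_2\big)&\le\langle(I-A^\intercal A)(x^j-\tilde x)+A^\intercal e,\,h\rangle\\&\le(330\delta t_j+3\epsilon)N(h)\le\tfrac12t_jN(h).\end{aligned}$$
Hence $\|h\|_2^2+t_jF(h)/(2\Lambda)\le\frac52t_j\|h\|_2$. It follows that $\|h\|_2\le\frac52t_j$ and $F(h)/\Lambda\le5\|h\|_2$. Therefore $N(h)\le15t_j\le30t_{j+1}$. $\square$

## 8. Conclusions

Under the $\nabla$-RIP, TV does not play the role for piecewise constant signals that the $\ell_1$-norm plays for sparse vectors. On dyadic grids, and in the stated ranges of $q$, it requires order $\min\{sq,\sqrt{nq}\}$. The best order available to a convex regularizer is $q\log(2\ell)$, and half-order TV attains it. A weighted nonlocal TV attains $q\log n$ on every connected graph. We have not optimized the constants or run numerical experiments. We also leave open whether the growth condition (1.3) can be dropped on general graphs if the regularizer is allowed to depend on $q$.
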